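# A structured optical transceiver that attains the entanglement-assisted capacity at every brightness and noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-shared entanglement raises the classical capacity of a lossy thermal-noise channel from the Holevo capacity $C$ to a value $C_E$. Guha, Zhuang and Bash designed an optical transceiver whose rate approaches $C_E/2$ for a dim transmitter in bright noise, and later designs approach $C_E$ only at low brightness. We describe a transceiver which, with ideal components, achieves every rate below $C_E$ at every fixed transmissivity, brightness and noise level. It consumes one two-mode squeezed vacuum per channel use. The receiver is a static circuit of linear optics, two-mode squeezers, sum-frequency cells, single-photon sources and on-off detectors, and we solve its nonlinear dynamics exactly. On blocks of $M$ modes the gap to $C_E$ is $O(M^{-1/2}\ln^{3/2}M)$. The circuit is exponentially large in $M$, but at a given rate $M$ stays fixed and the remaining decoding is classical. We also prove that a receiver with no nonlinear element achieves a fraction of $C_E$ tending to one, provided that the brightness stays bounded and either $C_E/C$ or the received noise diverges.

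---

*Introduction*—An entanglement-assisted capacity formula gives the rate that shared entanglement makes possible, but does not say what to build. For optical and microwave links the difficulty lies in the receiver, which must act jointly on many received and stored modes. This paper gives an optical circuit that reaches the capacity.

The channel is $a=\sqrt\eta\,a_{\rm in}+\sqrt{1-\eta}\,a_{\rm E}$, with $0<\eta\le1$ and a thermal environment of $N_B\ge0$ photons per mode. Alice sends $N_S>0$ photons per mode on average, and Bob receives $N_S'=\eta N_S+(1-\eta)N_B$. We measure rates in nats per mode and write $g(x)=(1+x)\ln(1+x)-x\ln x$. The capacities without [1] and with [2] pre-shared entanglement are

$$C=g(N_S')-g((1-\eta)N_B),\tag{1}$$

$$C_E=g(N_S)+g(N_S')-g(A_+)-g(A_-),\tag{2}$$

where $A_\pm=\frac12[D-1\pm(N_S'-N_S)]$, $D=\sqrt{(N_S+N_S'+1)^2-4C_p^2}$ and $C_p=\sqrt{\eta N_S(N_S+1)}$.

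For $N_S\ll1\ll N_B$, the ratio $C_E/C$ grows as $\ln(1/N_S)$. Guha, Zhuang and Bash [3] obtained this growth by feeding the outputs of sum-frequency generation (SFG) cells [4] into the Hadamard interferometer known as the Green Machine [5]. Their analysis treats SFG in a qubit approximation and yields half of $C_E$ asymptotically. They asked for a structured receiver that achieves all of $C_E$.

Progress on this question has concerned low brightness. Phase modulation of two-mode squeezed vacuum (TMSV) is asymptotically optimal for dim signals in bright noise [6]. For that regime, Cox *et al.* [7] proposed a receiver that reaches $C_E$ by following an SFG front end with nondestructive vacuum-or-not measurements. Shi, Zhang and Zhuang [8] replaced SFG by heterodyne detection and feedforward. Their conversion preserves the leading term of $C_E$ as $N_S\to0$, and with a Green Machine they report the logarithmic growth with a constant-factor gap. The pulse-position receiver of Liao and Zhuang [9] also remains below $C_E$. We know of no earlier optical design that attains (2) at general fixed values of $(\eta,N_S,N_B)$.

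Our main result, Theorem 1, supplies such a design. Its modulation is a bosonic version of Shor's encoding by phase changes and permutations [10]. Its receiver is a sequential decoder [11], in the spirit of the one that Wilde *et al.* [12] gave for pure optical codewords. Two observations allow it to handle the mixed states that occur here. First, one threshold test on a total photon number, made after two-mode squeezing, is enough to recognize a codeword. Second, the SFG cell of [3], driven by a single sum-frequency photon, is exactly a two-level system whose Rabi frequency depends only on that total. Quantum signal processing [13], which has been used for other photon-number measurements [14], then turns the cell into the required test. Theorem 2 gives conditions under which the nonlinear cells can be omitted.

*Joint detection receiver design*—All components, including the idler storage, are assumed ideal. Alice and Bob share $M$ TMSV pairs of brightness $N_S$. A codeword $w\in\{1,\dots,W\}$ consists of $M$ phases and a permutation. Alice shifts the phases of her signal modes, reorders the modes and sends them. Let $U_w$ denote this passive unitary. Her transmitted state is a product of thermal states of mean $N_S$ for every $w$.

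Write $a_j$ for the received modes, $b_j$ for the idlers, and $\hat n_a,\hat n_b$ for their total photon numbers. The channel commutes with phase shifts and permutations, so Bob holds

$$\rho_w=U_w\,\rho^{\otimes M}U_w^\dagger ,$$

where $\rho$ is the state of one unmodulated received-idler pair. A bank $S$ of $M$ two-mode squeezers, each with

$$\tanh 2r=\frac{2C_p}{N_S+N_S'+1},\tag{3}$$

maps $\rho^{\otimes M}$ to a product of thermal states. These have $A_+$ photons in each $a_j$ and $A_-$ in each $b_j$.

The only non-Gaussian unitary in the receiver is the SFG cell of [3,4], with Hamiltonian

$$H=\hbar\chi\sum_{j=1}^M\big(c^\dagger q_jb_j+c\,q_j^\dagger b_j^\dagger\big).\tag{4}$$

We start the auxiliary modes $q_j$ in vacuum and inject one probe photon into the sum-frequency mode $c$. A *threshold gate* is a balanced Mach-Zehnder interferometer for this photon. Each arm is a chain of SFG cells and phase shifters, with its own modes $c$ and $q_j$. The $b_j$ pass through both chains in turn, and an on-off detector watches the symmetric output port.

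With suitable phases, a click applies the operator $F(\hat n_b)$, where $F$ is nearly $0$ up to a threshold $T$ and nearly $1$ from there to a large cutoff (Lemma 1). A click therefore certifies a large photon number while hardly disturbing such a state. We place $T$ slightly above $MA_-$.

The receiver is a cascade of $W$ stages. Stage $v$ applies $U_v^\dagger$, then $S$, then a threshold gate, then $S^\dagger$ and $U_v$. Bob outputs the index of the first stage whose detector stays silent, and an erasure if all of them click. No setting depends on a measurement result. Let $R_{\rm SFG}^{(M)}$ be the Shannon capacity of the induced discrete memoryless channel (DMC), divided by $M$ and optimized over codebooks, with the gate specified in Appendix A.4.

**Theorem 1.** *Fix $0<\eta\le1$, $N_S>0$ and $N_B\ge0$. With ideal components and $O(M^2)$ SFG cells per stage, the transceiver above has the following properties.*

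*(a) For every $0<R<C_E$ there is $\gamma>0$ such that, for all large $M$, some codebook of $W=\lceil e^{MR}\rceil$ words has average error probability at most $e^{-\gamma M}$.*

*(b) As $M\to\infty$,*

$$0\le C_E-R_{\rm SFG}^{(M)}=O\big(M^{-1/2}\ln^{3/2}M\big).\tag{5}$$

*The implied constants depend only on $\eta$, $N_S$ and $N_B$.*

The proof, in the Supplementary Information, rests on a count of dimensions. To a wrong stage, the state looks spread over about $e^{M[g(N_S)+g(N_S')]}$ dimensions. Squeezing conserves $\hat n_a-\hat n_b$, so a threshold on $\hat n_b$ also limits $\hat n_a$. Only about $e^{M[g(A_+)+g(A_-)]}$ dimensions can then silence the detector. The ratio of the two numbers is $e^{MC_E}$.

Reliable communication does not require $M$ to grow. Given $R<C_E$, fix one $M$ with $R^{(M)}_{\rm SFG}>R$ and use a concatenated classical code [15] on the DMC. One finite optical circuit, used repeatedly, then supports rate $R$ with polynomial-time classical decoding and an error that decays exponentially in the total length.

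*A receiver without nonlinear optics*—We next consider the architecture of [8], allowing its detectors an adjustable threshold. Alice chooses a row of a Hadamard matrix of order $n$, a power of two, and applies each of its $n$ signs to $M$ signal modes. Bob heterodynes every received mode. Using the outcomes, he combines each group of $M$ idlers into one mode with beamsplitters. He sends the $n$ resulting modes through a Green Machine and records which outputs contain at least $h$ photons.

Let $R_{\rm GM}$ be the capacity per mode of this DMC, optimized over $n$, $M$ and $h$, and put

$$s=\frac{\eta N_S(N_S+1)}{N_S'+1}.$$

**Theorem 2.** *With ideal components, the following hold.*

*(a) For all $0<\eta\le1$, $N_B\ge0$ and $0<N_S\le e^{-6}$, on-off detectors ($h=1$) give*

$$R_{\rm GM}\ge s\Big[\ln\frac1{N_S}-2\ln\ln\frac1{N_S}-5\Big].\tag{6}$$

*(b) Along any sequence of parameters for which $N_S$ is bounded and either $C_E/C\to\infty$ or $(1-\eta)N_B\to\infty$, we have $R_{\rm GM}/C_E\to1$.*

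In bright noise the leading term of (6) is twice that of [3]. The logarithm in the rate expression of [3] also has argument at most $1/[(1-\eta)N_BN_S]$, whereas (6) puts no condition on this product.

Part (b) does not require $N_S\to0$. For fixed $\eta<1$ and any fixed $N_S$, it gives

$$\lim_{N_B\to\infty}\frac{R_{\rm GM}}{C}=\lim_{N_B\to\infty}\frac{C_E}{C}=(1+N_S)\ln\Big(1+\frac1{N_S}\Big).$$

This case uses the known principle that bright pulses and photon-number resolution attain the capacity per photon in thermal noise (see [16]).

*Covert communications*—In both schemes, an adversary without access to the idlers sees a thermal state that does not depend on the message. Hiding this state in the background over $m$ modes requires $N_S\le\kappa/\sqrt m$, with $\kappa$ set by the channel and the covertness level [3,17]. Gagatsos, Bullock and Bash [17] established the resulting $\sqrt m\ln m$ throughput by a general coding argument. The receiver of Theorem 2 attains the full leading term of $mC_E$ in this setting.

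**Corollary.** *Fix $0<\eta<1$, $N_B>0$ and $\kappa>0$, and let $N_S=\kappa/\sqrt m$. With ideal on-off detectors and an outer classical code, the receiver of Theorem 2 conveys at least*

$$(1-o(1))\,mC_E=(1+o(1))\,\frac{\eta\kappa\,\sqrt m\,\ln m}{2[1+(1-\eta)N_B]}$$

*nats in $m$ modes, with average error probability tending to zero.*

*Practical considerations and discussion*—Theorem 1 answers the question of [3] for ideal devices. Its SFG cells need less than half the interaction time used in [3] at the same $M$. Its codebook, however, comes from a random choice, and the cascade has one stage per codeword. The circuit size is therefore exponential in a power of the inverse gap to capacity. We have not analyzed loss inside the cascade.

The receiver of Theorem 2 is much smaller. It uses $nM$ heterodyne measurements, $O(nM+n\ln n)$ beamsplitters and $n$ detectors, but we have shown it optimal only in the stated limits. It remains open whether an optical receiver of size polynomial in the inverse gap can attain $C_E$ at all parameters.

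---

# Supplementary Information

Throughout, $\beta=\ln(1+1/N_S)$ and $\beta'=\ln(1+1/N_S')$.

## Appendix A: Rate of the SFG receiver

### 1. The received state

The state $\rho$ is a zero-mean Gaussian state with $\langle a^\dagger a\rangle=N_S'$, $\langle b^\dagger b\rangle=N_S$, $\langle ab\rangle=C_p$ and $\langle a^2\rangle=\langle b^2\rangle=\langle a^\dagger b\rangle=0$. It commutes with $a^\dagger a-b^\dagger b$. Equation (3) has a solution because $2C_p<(N_S+1)+\eta N_S\le N_S+N_S'+1$.

Each squeezer acts as $a\mapsto a\cosh r-b^\dagger\sinh r$ and $b\mapsto b\cosh r-a^\dagger\sinh r$. After it,

$$\langle ab\rangle=C_p\cosh2r-\tfrac12(N_S+N_S'+1)\sinh2r=0,$$

$$\langle a^\dagger a+b^\dagger b+1\rangle=(N_S+N_S'+1)\cosh 2r-2C_p\sinh2r=D.$$

The squeezer commutes with $a^\dagger a-b^\dagger b$. Its output is therefore a product of thermal states with means $A_+$ and $A_-$. In particular, $A_\pm\ge0$.

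### 2. The threshold gate

We use two results from Gilyén *et al.* [13]. Below, $X$ and $Z$ are Pauli matrices.

**(P1)** (Theorems 3 and 5 there.) Let $f$ be a real even polynomial of degree at most $\ell$, with $\ell$ even and $|f|\le1$ on $[-1,1]$. There are phases $\Phi=(\phi_0,\dots,\phi_\ell)$ such that

$$P_\Phi(\vartheta)=\langle0|e^{i\phi_0Z}\prod_{j=1}^{\ell}\big(e^{i\vartheta X}e^{i\phi_jZ}\big)|0\rangle$$

has real part $f(\cos\vartheta)$ for all $0\le\vartheta\le\pi$.

**(P2)** (Lemma 25 there.) For $0<u,\xi<1/2$ there is a real polynomial $\sigma$ of degree $O(u^{-1}\ln(1/\xi))$ such that $|\sigma|\le1$ on $[-2,2]$, and $|\sigma(y)-\operatorname{sgn}y|\le\xi$ for $u\le|y|\le2$.

**Lemma 1.** *Let $0\le T<T'$ be integers and $0<\xi<1/2$. There is a threshold gate with $O((M+T')\ln(1/\xi))$ cells whose click outcome has the single Kraus operator $F(\hat n_b)$, where $0\le F(l)\le1$ for all $l$, and*

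$$F(l)\le\xi\quad(l\le T),\qquad F(l)\ge1-\xi\quad(T<l\le T').$$

*Proof.* Let $|\psi\rangle$ be any normalized state of the $b_j$ with exactly $l$ photons. Define

$$|0_\psi\rangle=c^\dagger|{\rm vac}\rangle|\psi\rangle,\qquad|1_\psi\rangle=\frac1{\sqrt{l+M}}\sum_jq_j^\dagger b_j^\dagger|{\rm vac}\rangle|\psi\rangle,$$

where $|{\rm vac}\rangle$ is the vacuum of $c$ and the $q_j$. Since $\sum_jb_jb_j^\dagger=\hat n_b+M$, these vectors are orthonormal, and (4) gives

$$H|0_\psi\rangle=\hbar\chi\sqrt{l+M}\,|1_\psi\rangle,\qquad H|1_\psi\rangle=\hbar\chi\sqrt{l+M}\,|0_\psi\rangle .$$

On their span, a cell of duration $t$ acts exactly as $e^{-i\vartheta_lX}$, with $\vartheta_l=\chi t\sqrt{l+M}$. The phase shifter $\exp[i\phi(c^\dagger c-\sum_jq_j^\dagger q_j)]$ acts as $e^{i\phi Z}$. Both devices leave $|{\rm vac}\rangle|\psi\rangle$ unchanged, so a chain without the probe photon does nothing.

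Conjugation by $Z$ shows that $P_\Phi(-\vartheta)=P_\Phi(\vartheta)$. Complex conjugation then gives $P_{-\Phi}(\vartheta)=\overline{P_\Phi(\vartheta)}$. Use the phases $\Phi$ in one arm and $-\Phi$ in the other. The auxiliary modes hold exactly one photon in total, so a click leaves all the other auxiliary modes in vacuum. It multiplies $|\psi\rangle$ by

$$\tfrac12\big[P_\Phi(\vartheta_l)+P_{-\Phi}(\vartheta_l)\big]=f(\cos\vartheta_l)=:F(l).$$

This holds for every $l$, because both sides are even and $2\pi$-periodic in $\vartheta_l$. By linearity, the Kraus operator is $F(\hat n_b)$.

It remains to choose $f$. Set $\chi t=\pi/(4\sqrt{M+T'})$ and $y_l=\cos^2\vartheta_l$. For real $l\in[0,T']$ we have $\vartheta_l\le\pi/4$, so

$$-\frac{dy_l}{dl}=(\chi t)^2\,\frac{\sin2\vartheta_l}{2\vartheta_l}\ge\frac{\pi}{8(M+T')}=:2u .$$

Let $y_*=(y_T+y_{T+1})/2$ and $f(x)=\frac12[1+\sigma(y_*-x^2)]$, with $\sigma$ from (P2). This polynomial is even, has the required degree, and maps $[-1,1]$ into $[0,1]$. For integers $l\le T$ we have $y_*-y_l\le-u$, and for integers $T<l\le T'$ we have $y_*-y_l\ge u$. The bounds on $F$ follow, and (P1) supplies the phases. ∎

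A click in stage $v$ thus applies

$$K_v=U_vS^\dagger F(\hat n_b)\,S\,U_v^\dagger,\qquad0\le K_v\le1 .$$

### 3. Disturbance caused by a cascade

We need the following form of the quantum union bound [18] for positive contractions.

**Lemma 2.** *Let $0\le K_v\le1$ for $v=1,\dots,k$. For any vector $\varphi$,*

$$\|\varphi-K_k\cdots K_1\varphi\|^2\le\Sigma:=\sum_{v}\langle\varphi|(1-K_v)|\varphi\rangle .$$

*Proof.* Put $\varphi_0=\varphi$, $\varphi_v=K_v\varphi_{v-1}$ and $x=\|\varphi\|^2-\|\varphi_k\|^2$. Since $1-K_v\le1-K_v^2$, telescoping gives $\sum_v\langle\varphi_{v-1}|(1-K_v)|\varphi_{v-1}\rangle\le x$. Also $\varphi-\varphi_k=\sum_v(1-K_v)\varphi_{v-1}$, so the Cauchy–Schwarz inequality gives $|\langle\varphi|\varphi-\varphi_k\rangle|\le\sqrt{\Sigma x}$. Hence

$$\|\varphi-\varphi_k\|^2=2\,{\rm Re}\langle\varphi|\varphi-\varphi_k\rangle-x\le2\sqrt{\Sigma x}-x\le\Sigma .\qquad∎$$

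### 4. Proof of Theorem 1

Let $\sqrt{(\ln M)/M}\le\delta\le1$. The constants $c_i>0$, and the meaning of "large $M$", depend only on $(\eta,N_S,N_B)$. Take the gate of Lemma 1 with

$$T=\lfloor M(A_-+\delta)\rfloor,\qquad\xi=e^{-M(C_E+1)},$$

and a cutoff $T'=O(M)$ to be fixed in Step 3. This gate has $O(M^2)$ cells. Draw the codewords independently, with uniform phases and a uniform permutation. This is the Haar measure on a compact group, so $U_v^\dagger U_w$ has the same distribution whenever $v\ne w$.

**Step 1: the average state.** Label the Fock states of the $a$ and $b$ modes by vectors $\mathbf k,\mathbf l$, with totals $|\mathbf k|,|\mathbf l|$. Let $p(\mathbf k,\mathbf l)$ be the diagonal of $\rho^{\otimes M}$. Its marginals are thermal:

$$p_a(\mathbf k)=e^{-Mg(N_S')-\beta'(|\mathbf k|-MN_S')},\qquad p_b(\mathbf l)=e^{-Mg(N_S)-\beta(|\mathbf l|-MN_S)} .$$

Let $\bar\rho=\mathbb E\,U\rho^{\otimes M}U^\dagger$, and let $[\mathbf k]$ be the set of rearrangements of $\mathbf k$. Since $\rho$ commutes with $a^\dagger a-b^\dagger b$, averaging over the phases makes the state diagonal in the Fock basis. Averaging over the permutation then shows that $\bar\rho$ is diagonal, with entries

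$$\frac1{\#[\mathbf k]}\sum_{\mathbf k'\in[\mathbf k]}p(\mathbf k',\mathbf l)\le\frac{p_b(\mathbf l)}{\#[\mathbf k]} .$$

Let $\Pi$ project onto the Fock states that satisfy

$$\big||\mathbf k|-MN_S'\big|\le M\delta,\qquad\big||\mathbf l|-MN_S\big|\le M\delta,\qquad\#[\mathbf k]\ge e^{M[g(N_S')-(\beta'+1)\delta]} .$$

This projector is used only in the analysis. It commutes with $\bar\rho$ and with every $U$, and

$$\Pi\bar\rho\,\Pi\le\lambda\Pi,\qquad\lambda=e^{-M[g(N_S)+g(N_S')-(\beta+\beta'+1)\delta]} .\tag{A1}$$

By the Chernoff bound for geometric variables, the first two conditions fail with probability at most $4e^{-c_1M\delta^2}$. A class $[\mathbf k]$ that meets the first condition and violates the third has $p_a$-probability at most $e^{-M\delta}$. Classes with total $k$ correspond to distinct partitions of $k$, of which there are at most $e^{\pi\sqrt{2k/3}}$. So only $e^{O(\sqrt M)}$ classes meet the first condition. Since $M\delta\ge\sqrt{M\ln M}$, for large $M$ and every codeword,

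$$\epsilon_0:={\rm Tr}[(1-\Pi)\rho_w]\le4e^{-c_1M\delta^2}+e^{-M\delta/2}.\tag{A2}$$

**Step 2: the correct stage.** In the state $SU_w^\dagger\rho_wU_wS^\dagger$, the $b_j$ are independent thermal modes of mean $A_-$. Lemma 1 and the Chernoff bound give

$$\epsilon_1:={\rm Tr}[K_w^2\rho_w]\le\xi^2+e^{-c_2M\delta^2}.\tag{A3}$$

**Step 3: the cutoff.** Fix any $U$ in the group, and consider the $b$ modes of $SU\rho^{\otimes M}U^\dagger S^\dagger$. Their state is zero-mean Gaussian. It is invariant under a common phase shift, because the joint state commutes with $\hat n_a-\hat n_b$. A passive unitary, which preserves $\hat n_b$, therefore turns it into a product of thermal states.

Before $S$ acts, every normalized combination of the $a_j$ has $N_S'$ photons on average, and every normalized combination of the $b_j$ has $N_S$. By the triangle inequality, each of the thermal means after $S$ is at most

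$$\nu=\big(\sqrt{N_S}\cosh r+\sqrt{N_S'+1}\,\sinh r\big)^2 .$$

Put $z=1+1/(2\nu)$. A thermal mode of mean $x\le\nu$ has $\langle z^{\hat n}\rangle=[1-x(z-1)]^{-1}\le2$. Markov's inequality gives $\Pr(\hat n_b>T')\le2^Mz^{-T'}$. Choose an integer $T'=O(M)$, larger than $M(A_-+1)$, for which this is at most $\xi$. Averaging over $U$, we obtain

$${\rm Tr}\big[\mathbf 1(\hat n_b>T')\,S\bar\rho S^\dagger\big]\le\xi .\tag{A4}$$

**Step 4: a wrong stage.** For $v\ne w$,

$$\epsilon_2:=\mathbb E\,{\rm Tr}[(1-K_v)\Pi\rho_w\Pi]={\rm Tr}\big[(1-F(\hat n_b))\,S\,\Pi\bar\rho\,\Pi\,S^\dagger\big].$$

Lemma 1 gives $1-F(\hat n_b)\le\mathbf 1(\hat n_b\le T)+\xi+\mathbf 1(\hat n_b>T')$. Apply (A1) to the first term. Apply $\Pi\bar\rho\,\Pi\le\bar\rho$ and (A4) to the last. The result is

$$\epsilon_2\le\lambda\,{\rm Tr}\big[\mathbf 1(\hat n_b\le T)\,S\Pi S^\dagger\big]+2\xi .$$

Let $\Lambda$ project onto $\hat n_a-\hat n_b\le M(N_S'-N_S+2\delta)$. Then $\Pi\le\Lambda$, and $\Lambda$ commutes with $S$, so $S\Pi S^\dagger\le\Lambda$. Since $N_S'-N_S=A_+-A_-$, the trace above is at most the number of Fock states with

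$$|\mathbf l|\le M(A_-+\delta),\qquad|\mathbf k|\le M(A_++3\delta).$$

At most $e^{Mg(x)}$ Fock states of $M$ modes have total at most $Mx$, because each has probability at least $e^{-Mg(x)}$ in the thermal state of mean $x$. The function $g$ is concave with $g(0)=0$ and $g(1)>1$. It is therefore subadditive, and $\delta\le g(\delta)$. So the trace is at most $e^{M[g(A_+)+g(A_-)+4g(\delta)]}$, and

$$\epsilon_2\le e^{-M[C_E-(\beta+\beta'+5)g(\delta)]}+2\xi .$$

Suppose now that

$$W-1\le e^{M[C_E-(\beta+\beta'+6)g(\delta)]}.\tag{A5}$$

Then

$$(W-1)\epsilon_2\le e^{-Mg(\delta)}+2e^{-M}\le3e^{-M\delta}.\tag{A6}$$

**Step 5: the error probability.** Let $\psi$ purify $\rho_w$, and put $G=K_{w-1}\cdots K_1$. Bob is correct when the first $w-1$ detectors click and the next one does not. His error probability is thus

$$P_e=1-\|G\psi\|^2+\|K_wG\psi\|^2 .$$

Let $d=\|\psi-G\psi\|$. Then $1-\|G\psi\|^2\le2d$, and $\|K_wG\psi\|^2\le\|K_wG\psi\|\le\sqrt{\epsilon_1}+d$. Split $\psi$ into $\Pi\psi$ and $(1-\Pi)\psi$, and apply Lemma 2 to the first part:

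$$d\le\Big(\sum_{v<w}{\rm Tr}[(1-K_v)\Pi\rho_w\Pi]\Big)^{1/2}+2\sqrt{\epsilon_0}.$$

Jensen's inequality, together with (A2), (A3) and (A6), yields

$$\mathbb E P_e\le3\sqrt{(W-1)\epsilon_2}+6\sqrt{\epsilon_0}+\sqrt{\epsilon_1}\le c_3e^{-c_4M\delta^2}.\tag{A7}$$

This holds for every $w$, so some codebook has average error within the same bound.

For (a), fix $\delta\in(0,1]$ with $(\beta+\beta'+6)g(\delta)\le C_E-R$. Then $W=\lceil e^{MR}\rceil$ satisfies (A5), and (A7) applies for all large $M$.

For (b), take $\delta=c_5\sqrt{(\ln M)/M}$, with $c_5\ge1$ large enough that (A7) is at most $1/M$ for large $M$. Take the largest $W$ allowed by (A5). Fano's inequality gives $MR^{(M)}_{\rm SFG}\ge(1-1/M)\ln W-\ln2$. Since $g(\delta)=O(M^{-1/2}\ln^{3/2}M)$, this bounds the gap as in (5). The inequality $R^{(M)}_{\rm SFG}\le C_E$ is the converse part of the capacity theorem [2]. ∎

## Appendix B: Green Machine receiver analysis

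### 1. An upper bound on the capacity

**Lemma 3.** *Let $\zeta=\min\{1,(N_S+1)/(N_S'+1)\}$. Then $s\le\zeta N_S$, $s\le(N_S+1)C$, and*

$$C_E\le s\beta+(N_S+2)\,\zeta\,C .$$

*Proof.* The first inequality follows from $\eta\le1$ and $\eta(N_S+1)\le N_S'+1$. For the second, concavity of $g$ gives $C\ge\eta N_S\beta'\ge\eta N_S/(N_S'+1)$.

Put $\Delta=N_S-A_-=N_S'-A_+=\frac12(N_S+N_S'+1-D)\ge0$. The definition of $D$ gives

$$\Delta\,(N_S'+1+A_-)=\Delta\,(N_S+1+A_+)=C_p^2 .$$

Hence $\Delta\le\min\{s,\eta N_S\}=\zeta\eta N_S$. Now write

$$C_E=[g(N_S)-g(N_S-\Delta)]+[g(N_S')-g(N_S'-\Delta)].$$

The second bracket is convex in $\Delta$, vanishes at $0$, and equals $C$ at $\eta N_S$. It is therefore at most $\zeta C$. The first bracket is at most

$$\int_{N_S-s}^{N_S}\ln\Big(1+\frac1x\Big)dx\le s\beta+\int_{N_S-s}^{N_S}\ln\frac{N_S}x\,dx\le s\beta+\frac{s^2}{N_S}.$$

Finally, $s^2/N_S\le\zeta(N_S+1)C$ by the first two inequalities. ∎

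### 2. The induced channel

We use the Gaussian conditioning formulas of [8], Eqs. (4)–(5) and the text around them. A heterodyne outcome $y$ is a circular complex Gaussian with $\mathbb E|y|^2=N_S'+1$, whichever sign Alice applied. Given $y$, the idler is a displaced thermal state with mean field $\pm C_p\,y^*/(N_S'+1)$ and thermal photon number $N_I=N_S-s$.

All idlers have the same $N_I$, so passive optics acts only on their mean fields. Let $(H_{ji})$ be the Hadamard matrix and $x$ the transmitted row. From group $i$, Bob extracts the mode matched to the vector of his $M$ conjugated outcomes. Its mean field is $H_{xi}\sqrt{sG_i}$, where the $G_i$ are independent Gamma variables with mean and variance $M$. Output $j$ of the Green Machine is then a displaced thermal state with noise $N_I$ and mean field

$$\alpha_j=\sqrt{s/n}\,\sum_iH_{ji}H_{xi}\sqrt{G_i}.$$

We have ${\rm Var}\sqrt{G_i}\le\mathbb E(\sqrt{G_i}-\sqrt M)^2\le\mathbb E(G_i-M)^2/M=1$. With $\mu=nMs$, it follows that

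$${\rm Var}\,\alpha_j\le s,\qquad\mathbb E\alpha_j=0\ \ (j\ne x),\qquad\mu(1-1/M)\le(\mathbb E\alpha_x)^2\le\mu .\tag{B1}$$

Let $z_j\in\{0,1\}$ indicate whether output $j$ holds at least $h$ photons. Put $p=\Pr(z_x=1)$ and $p_0=\max_{j\ne x}\Pr(z_j=1)$, where the maximum is also over $x$. For $Q>0$, define

$$\imath(x,z)=\ln\frac{1+Qz_x}{1+(Q/n)\sum_jz_j}.$$

For each $z$, the numbers $e^{\imath(x,z)}/n$ form a probability distribution over $x$. By nonnegativity of relative entropy, the mutual information for uniform inputs is at least $\mathbb E\imath$. Using $\ln(1+u+v)\le\ln(1+u)+v$ for $u,v\ge0$, we get

$$\frac{\mu}{s}\,R_{\rm GM}\ge\mathbb E\imath\ge p\ln\frac{1+Q}{1+Q/n}-Qp_0 .\tag{B2}$$

This bound does not assume that the outputs are independent.

### 3. Proof of Theorem 2

**Part (a).** Let $L=\ln(1/N_S)\ge6$, $h=1$ and $M=\lceil L\rceil$. Since $2Ms\le2(L+1)e^{-L}\le1/L$, there is a power of two $n\ge2$ with $1/(2L)<\mu\le1/L$.

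A click probability is at most the mean photon number, so (B1) gives $p_0\le N_I+s=N_S$. Given $\alpha_x$, the correct output stays dark with probability

$$\frac{e^{-\alpha_x^2/(1+N_I)}}{1+N_I}\le e^{-\alpha_x^2/(1+N_S)} .$$

By Cauchy–Schwarz, $\alpha_x^2\le s\sum_iG_i$, so $\mathbb E\alpha_x^4\le s^2nM(nM+1)\le2\mu^2$. Using $1-e^{-u}\ge u-u^2/2$, we find

$$p\ge\mu\,(1-1/M-N_S-\mu)\ge\mu\,(1-3/L).$$

Take $Q=\mu/N_S$. Then $Q\ge e^L/(2L)$, $Q/n\le M\le L+1$ and $Qp_0\le\mu$. For $L\ge6$ we have $2L(L+2)\le eL^2$, so the logarithm in (B2) is at least $L-2\ln L-1>0$. Therefore

$$\mathbb E\imath\ge\mu\big[(1-3/L)(L-2\ln L-1)-1\big]\ge\mu\,(L-2\ln L-5),\tag{B3}$$

which proves (6).

**Part (b).** Either hypothesis implies $\zeta C/C_E\to0$, since $\zeta\le1$ and $C\le C_E$. Lemma 3 then gives $\liminf s\beta/C_E\ge1$. As $R_{\rm GM}\le C_E$, it suffices to show that $\liminf R_{\rm GM}/(s\beta)\ge1$. Because $N_S$ is bounded, we need only check this along subsequences on which $N_S$ converges to some $N_*$. If $N_*=0$, it follows from (a).

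Let $N_*>0$ and $\beta_*=\ln(1+1/N_*)$. By Lemma 3, $C_E/C\le(N_S+1)\beta+N_S+2$ stays bounded. So $(1-\eta)N_B\to\infty$, which gives $s\to0$ and $N_I\to N_*$. Fix $\mu_0>1$ and choose

$$n=2^{\lfloor\frac12\log_2(1/s)\rfloor},\qquad M=\Big\lceil\frac{\mu_0}{ns}\Big\rceil,\qquad h=\lceil\mu_0-\mu_0^{2/3}\rceil,\qquad Q=e^{\beta_*h}.$$

Then $n,M\to\infty$ and $\mu\to\mu_0$. By (B1), $\alpha_x\to\sqrt{\mu_0}$ in mean square, and $\alpha_j\to0$ in mean square uniformly over $j\ne x$.

The probability of counting at least $h$ photons is a bounded continuous function of the mean field and the noise. Hence $p_0\to e^{-\beta_*h}$, and $p$ tends to the value $p_*$ of this probability at mean field $\sqrt{\mu_0}$ and noise $N_*$. From (B2),

$$\liminf\frac{R_{\rm GM}}s\ge\frac{p_*\beta_*h-1}{\mu_0}.$$

The count that defines $p_*$ has mean $\mu_0+N_*$ and variance $\mu_0(2N_*+1)+N_*(N_*+1)$. By Chebyshev's inequality, $p_*\to1$ as $\mu_0\to\infty$. The right side then tends to $\beta_*$, as required. ∎

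### 4. Proof of the Corollary

Here $s\sim\eta N_S/[1+(1-\eta)N_B]$, $L\sim\frac12\ln m$ and $C=O(N_S)$. Lemma 3 and (6) give $C_E\sim sL$, which is the stated expression for $mC_E$.

Use the parameters of part (a) on $B=\lfloor m/(nM)\rfloor$ blocks, and send any remaining modes unmodulated. Then $B\sim ms/\mu$, which is of order $\sqrt m\ln m$. Draw $J$ outer codewords uniformly and independently. Decode to the unique codeword whose sum of $\imath$ over the blocks exceeds $\ln(Jm)$, if there is one.

For a wrong codeword, the exponential of this sum has mean one. By Markov's inequality and the union bound, some wrong codeword passes with probability at most $1/m$.

For the true codeword, the terms are independent and $|\imath|\le\ln(1+Q)\le L$. By (B3) their sum has mean at least $(1-o(1))msL$. Its standard deviation is at most $L\sqrt B=o(msL)$. Chebyshev's inequality therefore allows $\ln J=(1-o(1))msL$ with error probability tending to zero. ∎
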